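# Exact Removal of Temporal Degradation in Smooth Auto-Regressive Video Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-Regressive Video Diffusion Models (AR-VDMs) lose quality as they run. Wang et al. (2025) bound this *temporal degradation* by a sum of per-step errors, and leave open how to control it together with *history forgetting*. We show that degradation can be removed at inference time. We consider stationary videos and flow-based models that generate a block of $d$ pixels from the previous block. Our sampler calls the trained models as black boxes, never restarts, and gives every block exactly the law of the first, whatever the weights.

The sampler also follows the true dynamics, provided that the learned step, the true step and its time reversal have suitably bounded first and second derivatives in noise space. If one learned step has per-pixel error $\epsilon$ in that space, then every generated step has per-pixel error $O(\epsilon^{1/4})$, independently of the horizon and of $d$. No mixing or contraction is assumed. For nondegenerate models, the bound is linear in the error measured with two derivatives, and this rate is optimal. Under the same assumptions, the ordinary rollout can fail after about $\log_2(1/\epsilon)$ blocks. The price is $d\cdot\mathrm{poly}(1/\epsilon)$ model evaluations per block.

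## 1 Introduction

An AR-VDM builds a long video by denoising one block of frames at a time, conditioned on its earlier output. Wang et al. (2025) analyze the two errors of this procedure. They identify history forgetting with a conditional mutual information, and they bound the degradation of the $K$-th clip by the sum of $K$ per-step errors. In their experiments, models that remember more also degrade faster. They leave open which structure can control both errors.

The difficulty is that training controls the network only on real contexts. Once a rollout leaves the data distribution, even a smooth network can amplify its own mistakes. Adding noise to the context or restarting the rollout limits this effect, but also discards history. Ideally, one would move each new block back to the correct distribution by a small displacement. Pedersen et al. (2025) describe this transport step and regard it as infeasible, because the law of the rollout is unknown and the dimension is high.

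We carry out such a transport in polynomial time. In the noise space of the initialization model, the correct distribution is the standard Gaussian. We treat the predicted noise vector as the position of a particle in thermal equilibrium. The momentum of this particle is exactly Gaussian, whatever its potential. An accurate model makes the potential nearly quadratic, so a quarter period of motion copies the position into the momentum. The momentum becomes the next state.

We make two contributions, both for stationary videos and models conditioned on the previous block.

- **A sampler with no temporal degradation** (Theorem 3). Every block has the law of the first. Under the smoothness conditions in Assumptions 1 and 2, each step is accurate per pixel, with a bound independent of the horizon and the dimension. The total error of a block may be large. For nondegenerate models, the dependence on the error measured with two derivatives is optimal (Proposition 7).
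- **Guarantees for clips and for interaction.** Under the same assumptions and with a Lipschitz decoder, the error bound for a clip involves the history forgetting inside that clip, but not its starting time (Corollary 5). If each of finitely many actions preserves the block distribution and $d$ is large, the step guarantee holds for all time against any adaptive player (Theorem 6).

## 2 Related Work

**Error Accumulation in AR-VDMs** The clip bound of Wang et al. (2025) is in KL divergence and has order $Kd\epsilon^2$ when the per-pixel score error is $\epsilon$. Diffusion Forcing (Chen et al., 2024) and Self Forcing (Huang et al., 2025) reduce drift through training. Su et al. (2026) bound drift using a learned reverse model. Their bound grows geometrically when the reverse-Lipschitz constant exceeds one. Pedersen et al. (2025) denoise the rollout with a model of the invariant measure, which is a valid transport when the accumulated error is isotropic Gaussian. Liu et al. (2026) balance accuracy against stability through the noise level of the context.

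**Models with Prescribed Marginals** The closest work in aim is Du and Chen (2026). They fit world models whose transitions preserve a target law by construction, and use Gaussian entropy contraction to treat changes of policy. Morel et al. (2023) parametrize Gaussian-preserving flows. Exact invariance alone is therefore not new. To our knowledge, what is new is to impose it on an unconstrained trained model, in polynomial time and with a dimension-free bound on the loss of accuracy.

**Transport and Monte Carlo** Ledoux et al. (2015) bound the Wasserstein distance to a Gaussian by a Stein discrepancy. Theorem 4 is an algorithmic relative of that inequality. Beigi et al. (2025) give an algorithmic Talagrand inequality that uses sequential conditional samplers, which are not available here.

The components of our sampler are known. We use Hamiltonian Monte Carlo (Duane et al., 1987), the exchange of position and momentum in a quarter period (see Holderrieth et al., 2024), and a slow variable tied to a fast system (Maragliano and Vanden-Eijnden, 2006). We start the fast system at the generating noise, as in Titsias and Ruiz (2019). It moves by the proposal of Cotter et al. (2013) with the acceptance rule of Barker (1965). Our averaging argument adapts the martingale decomposition of Lyons and Zheng (1988).

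## 3 Preliminaries: AR-VDMs in Noise Space

A video is a stationary sequence of blocks $X_0,X_1,\ldots\in\mathbb R^d$, $d\ge2$, with finite second moments. It need not be Markov. Each step generates a block from the previous one. In the `Meta-ARVDM` framework of Wang et al., this is the case $w=\Delta$ with the previous block as the reference set. A longer context corresponds to a larger block.

Let $\gamma_n$ be the standard Gaussian law on $\mathbb R^n$. Put $X^t=\cos(\pi t/2)X+\sin(\pi t/2)\zeta$ with independent $\zeta\sim\gamma_d$. Flow matching (Lipman et al., 2023) estimates the velocities
$$v^{\rm init}_t(x)=\mathbb E[\dot X_0^t\mid X_0^t=x],\qquad v^{\rm ar}_t(x,c)=\mathbb E[\dot X_1^t\mid X_1^t=x,\ X_0=c].$$
Integrating from $t=1$ to $t=0$ gives maps $D$ and $F(\cdot,c)$. They carry $\gamma_d$ to the law of $X_0$ and to the law of $X_1$ given $X_0=c$. The learned velocities give maps $\hat D$ and $\hat F$. Representing each block by the noise that generates it, we obtain the true and learned steps
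$$\phi(z,\xi)=D^{-1}\big(F(\xi,D(z))\big),\qquad \hat\phi(z,\xi)=\hat D^{-1}\big(\hat F(\xi,\hat D(z))\big).$$
The *ordinary rollout* is $Z_{k+1}=\hat\phi(Z_k,\xi_{k+1})$ and $Y_k=\hat D(Z_k)$, with independent $Z_0,\xi_1,\xi_2,\ldots\sim\gamma_d$. Our theorems use only the four maps $D,\hat D,\phi,\hat\phi$. They therefore also cover numerical solvers and deterministic dynamics.

*Notation:* We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|V\|_p=(\mathbb E|V|^p)^{1/p}$. Norms of functions are taken under the standard Gaussian. The symbol $\lesssim$ hides absolute constants only. The Gaussian divergence of a vector field is $\delta V(a)=\langle V(a),a\rangle-\operatorname{div}V(a)$. For a matrix field $J$, the vector $\delta J$ lists the divergences of its columns.

## 4 `Stationary-ARVDM`: A Sampler without Temporal Degradation

The sampler replaces each evaluation of $\hat\phi$ in the ordinary rollout by a call to `Transfer`.

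> **Algorithm 1** `Stationary-ARVDM`
>
> 1. Draw $Z_0\sim\gamma_d$ and output $Y_0=\hat D(Z_0)$.
> 2. For $k=0,1,\ldots$, draw $\xi_{k+1}\sim\gamma_d$, set $Z_{k+1}=\texttt{Transfer}(\hat\phi,(Z_k,\xi_{k+1}))$, and output $Y_{k+1}=\hat D(Z_{k+1})$.

`Transfer` has three parameters: a smoothness bound $M\ge1$, a tolerance $\sigma\in(0,1]$, and a moment order $p\in[2,d]$. They determine
$$s=\frac{\sigma^3}{M^3p\sqrt d},\qquad N=\Big\lceil\frac{p^3M^8d}{\sigma^8}\Big\rceil,\qquad \eta=\frac{\pi}{2N},\qquad \alpha=\arcsin\frac\eta\sigma.\tag{1}$$

> **Algorithm 2** `Transfer`
>
> **Input:** a map $f:\mathbb R^{2d}\to\mathbb R^d$ and a point $a\in\mathbb R^{2d}$.
>
> 1. Draw independent $g,b\sim\gamma_d$.
> 2. Repeat $N$ times:
>    - *Thermal move.* Draw $\zeta\sim\gamma_{2d}$. Set $a'=\sqrt{1-s^2}\,a+s\zeta$ and $g'=g-(f(a')-f(a))/\sigma$. Replace $(a,g)$ by $(a',g')$ with probability $\chi=\big(1+e^{(|g'|^2-|g|^2)/2}\big)^{-1}$.
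>    - *Rotation.* Replace $(g,b)$ by $(g\cos\alpha-b\sin\alpha,\ g\sin\alpha+b\cos\alpha)$.
> 3. Return $b$.

A call uses $N+1$ values of $f$ and no derivatives.

To see the mechanism, put $y=f(a)+\sigma g$. Thermal moves leave $y$ and $b$ unchanged. Rotations advance the equations $\dot y=-b$, $\dot b=g/\sigma$ by a time $\eta$. If $f(a)$ is nearly Gaussian, then the mean of $g/\sigma$ given $y$ is close to $y$. The thermal moves perform this averaging, so $(y,b)$ behaves like a harmonic oscillator. At time $N\eta=\pi/2$, the vector $b$ has taken the initial value of $y$.

## 5 Error Analysis of `Stationary-ARVDM`

We measure smoothness in a way that need not deteriorate with the dimension.

**Definition 1.** A $C^1$ matrix field $A$ is *$M$-regular* if, at every point and for all constant unit vectors $u,u'$,
$$\|A\|_{\rm op}\le M,\qquad |\nabla(Au)|\le M,\qquad |\nabla(A^\top u')|\le M.$$

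**Assumption 1 (Smooth Dynamics and Time Reversal).** The map $D$ is injective, and $(D(z),D(\phi(z,\xi)))$ has the law of $(X_0,X_1)$ when $(z,\xi)\sim\gamma_{2d}$. The map $\phi$ consists of the first $d$ coordinates of a $C^2$ diffeomorphism $\Phi$ of $\mathbb R^{2d}$ that preserves $\gamma_{2d}$. Both $\nabla\Phi$ and $(\nabla\Phi)^{-1}$ are $M$-regular.

The remaining coordinates of $\Phi$ are the noise that would generate the previous block from the current one. This time reversal only has to exist, since the sampler never uses it. Every Gaussian video with a nonsingular block covariance satisfies the assumption with orthogonal $\Phi$ and $M=1$, however slowly it mixes. Nonlinear and deterministic dynamics are allowed.

**Assumption 2 (Smooth Model).** The map $\hat\phi$ is $C^2$, and $\nabla\hat\phi$ is $M$-regular.

For example, take a network of fixed depth with bounded spectral norms, whose coordinatewise $C^2$ activations have bounded first and second derivatives. It satisfies the assumption with $M$ independent of its width. We call the model *nondegenerate* if $\nabla\hat\phi\,G=I$ for some $M$-regular field $G$.

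Let $\psi=\hat\phi-\phi$, and let $\psi_m$ be its Hermite component of degree $m$. The *per-pixel one-step errors* are defined by $d\epsilon_r^2=\sum_m(1+m)^r\|\psi_m\|_2^2$. In particular,
$$d\epsilon_0^2=\|\psi\|_2^2,\qquad d\epsilon_1^2=\|\psi\|_2^2+\|\nabla\psi\|_2^2,\qquad d\epsilon_2^2=\|\psi\|_2^2+3\|\nabla\psi\|_2^2+\|\nabla^2\psi\|_2^2 .$$
Hölder's inequality gives
$$\epsilon_j\le\epsilon_0^{1-j/r}\epsilon_r^{j/r}\qquad(0<j<r).\tag{2}$$
We also put $\epsilon_D=d^{-1/2}\|\hat D-D\|_2$. None of these quantities involves a long rollout. The next result connects them to the training loss. Let $v^{\rm rev}$ be defined like $v^{\rm ar}$, with $X_0$ and $X_1$ exchanged.

**Proposition 2.** Suppose that $v^{\rm init},v^{\rm ar},v^{\rm rev},\hat v^{\rm init},\hat v^{\rm ar}$ and their first two derivatives in $(x,c)$ are jointly continuous for $t\in[0,1]$, and that their Jacobians in $(x,c)$ are $L$-regular. Suppose that both learned velocities satisfy $\int_0^1\mathbb E|\hat v_t-v_t|^2\,dt\le d\epsilon_{\rm est}^2$ on noised real data. Then the exact flows satisfy Assumptions 1 and 2 with $M=e^{16L}$, and the model is nondegenerate. Moreover, $D$ is $e^L$-Lipschitz, $\epsilon_D\le e^L\epsilon_{\rm est}$, and $\epsilon_0\le3e^{3L}\epsilon_{\rm est}$.

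The proof is in Appendix E. We compare each generated step with an exact step from the same context:
$$\mathrm{Err}_k=d^{-1/2}\,\big|Z_{k+1}-\phi(Z_k,\xi_{k+1})\big|.$$

**Theorem 3.** Algorithm 1 has the following properties.

**(a)** For all measurable $\hat D,\hat\phi$ and all $k$, we have $Z_k\sim\gamma_d$. Hence $Y_k$ has exactly the law of $Y_0$.

**(b)** Let Assumptions 1 and 2 hold. Use parameters $(M,\sigma,p)$ with $\sigma^2\ge M\epsilon_1$, and with either $p=2$ or $p\le d\sigma^4/M^4$. Then
$$\sup_{k\ge0}\|\mathrm{Err}_k\|_p\lesssim\sigma .$$
The condition on $\sigma$ holds whenever $\sigma\ge2M^{3/4}\epsilon_0^{1/4}$.

**(c)** Let Assumptions 1 and 2 hold, and let the model be nondegenerate. Use parameters $(7M^3,\sigma,2)$ with $\sigma\ge M^2\epsilon_2$. Then $\sup_k\|\mathrm{Err}_k\|_2\lesssim\sigma$.

Appendix B derives this theorem from the following result, which makes no reference to video.

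**Theorem 4.** Let $a\sim\gamma_{2d}$ and $b=\texttt{Transfer}(f,a)$. For every measurable $f$, we have $b\sim\gamma_d$. If $\nabla f$ is $M$-regular, then every $M$-regular field $J:\mathbb R^{2d}\to\mathbb R^{2d\times d}$ satisfies
$$\|b-f(a)\|_p\lesssim\sigma\sqrt d+\|f-\delta J\|_p+\sigma^{-1}\big\|(I-\nabla f\,J)^\top g\big\|_p,\tag{3}$$
where $g\sim\gamma_d$ is independent of $a$.

The proof is in Appendix A. The field $J$ certifies both that $f(a)$ is nearly Gaussian and that the thermal moves average quickly. The algorithm does not need to know it.

**Effect on temporal degradation.** Under any distributional metric, every block is exactly as good as the first. Every call to $\hat\phi$ has an exactly Gaussian input, which is why one-step errors suffice.

Large jumps are also rare. Suppose that $2\le\log K\le d\sigma^4/M^4$ and take $p=\log K$ in part (b). Markov's inequality and a union bound give $\max_{k<K}\mathrm{Err}_k\lesssim\sigma$ with probability at least $1-1/K$. This range includes horizons exponential in $d$.

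If $\epsilon_r$ is bounded for some $r>2$, then part (c) and (2) give the rate $\epsilon_0^{1-2/r}$.

**Effect on history forgetting.** For a clip of $\ell+1$ blocks, the forgetting term of Wang et al. takes the form
$$\mathrm{HF}_\ell=\sum_{j=2}^{\ell}I(X_j;X_{0:j-2}\mid X_{j-1}).$$
Our sampler does not reduce this term. It does ensure that nothing from before the clip enters the bound.

**Corollary 5.** In the setting of Theorem 3(b) or (c), let $D$ be $L_D$-Lipschitz and let $\phi$ be $\lambda$-Lipschitz in $z$. For all $k$ and $\ell$, there is a coupling of $Y_{k:k+\ell}$ and $X_{0:\ell}$ with
$$\max_{0\le j\le\ell}\frac{\|Y_{k+j}-X_j\|_2}{\sqrt d}\lesssim\epsilon_D+L_D\Big(\sum_{i=0}^{\ell}\lambda^i\Big)\Big(\sigma+M\sqrt{\frac{\mathrm{HF}_\ell}{d}}\Big).$$

Here $\lambda$ describes the true dynamics. It is at most one in the Gaussian case, even when the learned dynamics is unstable.

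**Effect of interaction.** Let $\mathcal A$ be a finite set of at least two actions. Suppose that each $u\in\mathcal A$ has maps $\phi_u,\hat\phi_u$ satisfying Assumptions 1 and 2, with common $D$ and $M$ and with error at most $\epsilon_1$. Thus each fixed action preserves the block distribution, as a camera translation does in a statistically homogeneous world.

A player chooses $u_k$ by any randomized rule that depends on $Y_{0:k}$ and on earlier actions. With fresh $\zeta_{k+1}\sim\gamma_d$, we use the update
$$Z_{k+1}=\sqrt{1-\sigma^2}\ \texttt{Transfer}\big(\hat\phi_{u_k},(Z_k,\xi_{k+1})\big)+\sigma\zeta_{k+1}.$$

**Theorem 6.** Let $\sigma^2\ge M\epsilon_1$, $p=6\sigma^{-2}\log|\mathcal A|$ and $d\ge pM^4/\sigma^4$. For every player and every $k$,
$$\mathrm{KL}(Y_k\,\|\,Y_0)\le2\sigma^{-2}\log|\mathcal A|,\qquad d^{-1/2}\big\|Z_{k+1}-\phi_{u_k}(Z_k,\xi_{k+1})\big\|_2\lesssim\sigma .$$

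The KL bound is for a whole block and depends on neither $d$ nor $k$. Corollary 5 and Theorem 6 are proved in Appendix C.

We finish with lower bounds. Define the *pair error* of a sampler by
$$\mathrm{PE}=\sup_k d^{-1/2}\,W_2\big((Y_k,Y_{k+1}),(X_0,X_1)\big).$$

**Proposition 7.** Let $0<\epsilon\le1/8$, with $\epsilon^2d$ an integer. Consider nondegenerate instances satisfying Assumptions 1 and 2 with $M=2$, $D=\hat D=\mathrm{id}$ and $\epsilon_2\le2\epsilon$.

**(a)** On one such instance, the ordinary rollout has $W_2(Y_k,X_k)=(2^k-1)\epsilon\sqrt d$. Restarting it with any period and a uniformly random phase gives $\mathrm{PE}\gtrsim1/\sqrt{\log(1/\epsilon)}$.

**(b)** Every sampler that sees only the learned maps has $\mathrm{PE}\ge\epsilon/3$ on some such instance.

The proof is in Appendix E. By Theorem 3(c) and Corollary 5 with $\ell=1$, Algorithm 1 has $\mathrm{PE}\lesssim\epsilon$ on all these instances. It is therefore minimax optimal on this class up to a constant.

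## 6 Conclusion

For smooth stationary dynamics with a smooth time reversal, temporal degradation is a property of the sampling procedure. A smooth model that is accurate for one step can be run forever with no degradation and with a step error that does not grow.

The result has limits. The sampler is far too slow for real-time use, and we report no experiments. The constant $M$ may be large for real networks. A per-pixel guarantee does not protect a particular small object in the scene. We do not know whether the exponent $1/4$ is optimal when only $\epsilon_0$ is small, or whether gradients can remove the factor $d$ from the cost.

## Appendix A. Proof of Theorem 4

The proof has five steps. It uses the standard facts collected in Lemma 8 (Appendix D).

**Step 1: Invariance of the Gaussian law.**

Initially $(a,g,b)\sim\gamma_{4d}$, and rotations preserve this law. For the thermal move, use the coordinates $(a,y,b)$ with $y=f(a)+\sigma g$. Given $a$, the density of $y$ is a constant multiple of
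$$\kappa(a,y)=\exp\big(-|y-f(a)|^2/(2\sigma^2)\big).$$
The move fixes $y$ and $b$, and the proposed pair $(a,a')$ is exchangeable. Relative to the law of this pair and Lebesgue measure in $y$, accepted moves have density proportional to
$$\frac{\kappa(a,y)\,\kappa(a',y)}{\kappa(a,y)+\kappa(a',y)}.$$
This is symmetric in $a$ and $a'$, so the move is reversible for $\gamma_{4d}$. In particular, the output has law $\gamma_d$.

Let $U_0$ be the initial state, $V_j$ the state after the $j$-th thermal move, and $U_j$ the state after the $j$-th rotation. These states form a Markov chain, each has law $\gamma_{4d}$, and $(U_{j-1},V_j)$ is exchangeable.

**Step 2: Reduction to a forced oscillator.**

Let $\mathcal E$ denote the right side of (3). Since $\mathbb E\,\delta J=0$ and $f$ is $M$-Lipschitz, we have $\|f\|_p\lesssim\|f-\delta J\|_p+M\sqrt d$. By (1), $\eta\le\sigma^3/M$. Therefore
$$\eta\big(\|f\|_p+\sqrt d/\sigma^2\big)\lesssim\mathcal E.\tag{4}$$

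Put $h=g/\sigma-y$, and let $q_j\in\mathbb C^d$ be the value of $y+\mathrm ib$ at $U_j$. The thermal move does not change this value. Since $\sigma\sin\alpha=\eta$, the rotation gives
$$q_j-q_{j-1}=\mathrm i\eta\,q_{j-1}+\mathrm i\eta\,h(V_j)-(1-\cos\alpha)(\sigma g+\mathrm ib),$$
with $g,b$ evaluated at $V_j$. Now use $1-\cos\alpha\le\eta^2/\sigma^2$ and $|e^{\mathrm i\eta}-1-\mathrm i\eta|\le\eta^2$. This yields
$$q_j=e^{\mathrm i\eta}q_{j-1}+\mathrm i\eta\,h(V_j)+r_j,\qquad \|r_j\|_p\lesssim\eta^2\big(\|f\|_p+\sqrt d/\sigma^2\big)\lesssim\eta\,\mathcal E .$$
Iterate this identity, use $e^{\mathrm iN\eta}=\mathrm i$, and take imaginary parts. The initial value of $y$ is within $O(\sigma\sqrt d)$ of $f(a)$ in $L^p$. With $\omega_j=e^{\mathrm i(N-j)\eta}$, the input $a$ and the output $b$ thus satisfy
$$\|b-f(a)\|_p\lesssim\mathcal E+\eta\Big\|\sum_{j=1}^N\omega_jh(V_j)\Big\|_p.\tag{5}$$

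**Step 3: Approximation of the force by a mean increment.**

In this step $(a,g,\zeta)$ is standard Gaussian, $\rho=\sqrt{1-s^2}$, and $a'=\rho a+s\zeta$. Write $J=J(a)$ and $J'=J(a')$, and let $\mathbb E_\zeta$ integrate over $\zeta$ only. Define the antisymmetric function
$$\Theta(a,a')=\frac{(J+J')^\top(a'-a)}{s^2}=\frac{(J+J')^\top\zeta}{s}-\frac{(J+J')^\top a}{1+\rho},$$
and put $h_1(a,g)=2\,\mathbb E_\zeta[\chi\Theta]$. We claim that
$$\|h-h_1\|_p\lesssim\mathcal E.\tag{6}$$

Write $2\chi=1+\tau$, where $\tau=\tanh(\beta/2)$ and $\beta=(|g|^2-|g'|^2)/2$. Then $h_1=\mathbb E_\zeta\Theta+\mathbb E_\zeta[\tau\Theta]$. Since $p\le d$, we have $\|a\|_{4p}\lesssim\sqrt d$ and $\|a'-a\|_{4p}\lesssim s\sqrt d$. Regularity gives $\|J'-J\|_{\rm op}\le M|a'-a|$, and the same bound holds for $\nabla f$.

*The term $\mathbb E_\zeta\Theta$.* Gaussian integration by parts gives $\mathbb E_\zeta[J'^\top\zeta]=s\,\mathbb E_\zeta[J'^\top a'-\delta J(a')]$. Hence
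$$\mathbb E_\zeta\Theta=-\mathbb E_\zeta\,\delta J(a')+\mathbb E_\zeta\Big[J'^\top(a'-a)+\frac{(\rho J'-J)^\top a}{1+\rho}\Big].$$
The expression in brackets has $L^p$ norm $O(Msd)$. Also $a'\sim\gamma_{2d}$ and $\|f(a')-f(a)\|_p\lesssim Ms\sqrt d$. Since $Msd\le\sigma\sqrt d$, we obtain
$$\|\mathbb E_\zeta\Theta+f\|_p\lesssim\|f-\delta J\|_p+\sigma\sqrt d.\tag{7}$$

*The term $\mathbb E_\zeta[\tau\Theta]$.* Put $w=f(a')-f(a)$, so that $\beta=\langle g,w\rangle/\sigma-|w|^2/(2\sigma^2)$. Define
$$\beta_0=\frac s\sigma\langle g,\nabla f(a)\zeta\rangle,\qquad \Theta_0=\frac2sJ^\top\zeta,\qquad \theta=\frac{Ms\sqrt{pd}}{\sigma}=\frac{\sigma^2}{M^2\sqrt p}\le1 .$$
We have $\|w\|_{4p}\lesssim Ms\sqrt d$, and Taylor's theorem gives $\|w-s\nabla f(a)\zeta\|_p\lesssim Ms^2d$. Because $g$ is independent of $(a,\zeta)$, it follows that $\|\beta\|_{2p}\lesssim\theta$ and $\|\beta-\beta_0\|_p\lesssim\theta^2$. The inequalities $|\tanh x|\le|x|$ and $|\tanh x-x|\le x^2$ then give
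$$\|\tau\|_{2p}\lesssim\theta,\qquad\|\tau-\beta_0/2\|_p\lesssim\theta^2 .$$

Since $\mathbb E_\zeta[\beta_0\Theta_0/2]=\sigma^{-1}(\nabla f\,J)^\top g$, we can write
$$\mathbb E_\zeta[\tau\Theta]-\sigma^{-1}(\nabla f\,J)^\top g=\mathbb E_\zeta[(\tau-\beta_0/2)\Theta_0]+\mathbb E_\zeta[\tau(\Theta-\Theta_0)].\tag{8}$$
For a scalar $T$ and a vector $V$, the Cauchy–Schwarz inequality gives
$$|\mathbb E_\zeta[TV]|\le(\mathbb E_\zeta T^2)^{1/2}\sup_{|u|=1}\big(\mathbb E_\zeta\langle V,u\rangle^2\big)^{1/2}.$$
For $V=\Theta_0$, the supremum is at most $2M/s$. The first term on the right of (8) therefore has $L^p$ norm $\lesssim M\theta^2/s=\sigma\sqrt d$.

For $V=\Theta-\Theta_0$, fix $a$ and a unit vector $u$, and put $Q(\zeta)=(J'-J)u$. Regularity gives
$$|Q|\le M|a'-a|,\qquad|\nabla_\zeta Q|\le Ms,\qquad|\operatorname{div}_\zeta Q|\le Ms\sqrt{2d}.$$
As $\langle Q,\zeta\rangle=\delta Q+\operatorname{div}_\zeta Q$, Lemma 8(ii) yields $(\mathbb E_\zeta\langle Q,\zeta\rangle^2)^{1/2}\lesssim Ms(\sqrt d+|a|)$. Moreover,
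$$\langle\Theta-\Theta_0,u\rangle=\frac{\langle Q,\zeta\rangle}{s}-\frac{\langle(J+J')u,a\rangle}{1+\rho},$$
so the supremum is $\lesssim M(\sqrt d+|a|)$. By Hölder's inequality, the second term on the right of (8) has $L^p$ norm $\lesssim\theta M\sqrt d\le\sigma\sqrt d$.

Together with (7), this shows that $h_1$ equals $\sigma^{-1}(\nabla f\,J)^\top g-f$ up to $O(\mathcal E)$ in $L^p$. Since $h=g/\sigma-f-\sigma g$, claim (6) follows.

**Step 4: Averaging by two martingales.**

Let $a_{j-1}$ and $a_j$ be the $a$-components of $U_{j-1}$ and $V_j$, and put $\vartheta_j=2\Theta(a_{j-1},a_j)$. This vanishes when the move is rejected, so $\|\vartheta_j\|_p\lesssim M\sqrt d/s$. The definition of $h_1$ and the Markov property give
$$\mathbb E[\vartheta_j\mid U_0,V_1,\ldots,U_{j-1}]=h_1(U_{j-1}).$$
The pair $(U_{j-1},V_j)$ is exchangeable and $\Theta$ is antisymmetric. The Markov property therefore also gives
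$$\mathbb E[\vartheta_j\mid V_j,U_j,\ldots,U_N]=-h_1(V_j).$$
Now decompose
$$h_1(U_{j-1})+h_1(V_j)=\big[h_1(U_{j-1})-\vartheta_j\big]+\big[h_1(V_j)+\vartheta_j\big].$$
The first brackets are martingale differences for increasing $j$, and the second are martingale differences for decreasing $j$. Each has $L^p$ norm at most $2\|\vartheta_j\|_p$. By Lemma 8(v) and (1), their sums with weights $\eta\omega_j$ have $L^p$ norm
$$\lesssim\eta\sqrt{pN}\,\frac{M\sqrt d}{s}\lesssim\sigma\sqrt d .$$
All states have law $\gamma_{4d}$, so (6) applies to each of them. As $N\eta=\pi/2$, we conclude that
$$\eta\Big\|\sum_j\omega_j\big(h(U_{j-1})+h(V_j)\big)\Big\|_p\lesssim\mathcal E.\tag{9}$$

**Step 5: Conclusion.**

Write
$$2h(V_j)=\big[h(U_{j-1})+h(V_j)\big]+\big[h(U_j)-h(U_{j-1})\big]+\big[h(V_j)-h(U_j)\big],$$
and sum with weights $\eta\omega_j$. The first brackets are controlled by (9).

For the second brackets, sum by parts and use $|\omega_{j+1}-\omega_j|\le\eta$. Their contribution is $\lesssim\eta\|h\|_p\lesssim\eta(\|f\|_p+\sqrt d/\sigma)$.

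A rotation fixes $a$ and moves $g$ by $O(\eta\sqrt d/\sigma)$ in $L^p$. Each third bracket is thus $O(\eta\sqrt d/\sigma^2)$, and their weighted sum obeys the same bound.

By (4), both contributions are $O(\mathcal E)$. Substituting into (5) proves (3). ∎

## Appendix B. Proof of Theorem 3

Part (a) follows from Theorem 4 by induction on $k$. In particular $(Z_k,\xi_{k+1})\sim\gamma_{2d}$, so (3) applies at every step with $f=\hat\phi$.

**Step 1: A certificate from the time reversal.**

Let $J$ consist of the first $d$ columns of $(\nabla\Phi)^{-1}$. It is $M$-regular, and $\nabla\phi\,J=I$. Let $H$ be smooth with compact support, let $J_i$ be the $i$-th column of $J$, and put $x=\Phi(a)\sim\gamma_{2d}$. Integration by parts, first in $x$ and then in $a$, gives
$$\mathbb E[\phi_i(a)H(a)]=\mathbb E[x_iH(\Phi^{-1}x)]=\mathbb E\langle\nabla H(a),J_i(a)\rangle=\mathbb E[\delta J_i(a)\,H(a)].$$
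Hence $\delta J=\phi$.

**Step 2: Proof of (b).**

For this $J$, we have $\hat\phi-\delta J=\psi$ and $I-\nabla\hat\phi\,J=-\nabla\psi\,J$. By (3) and the triangle inequality,
$$\sqrt d\,\|\mathrm{Err}_k\|_p\lesssim\sigma\sqrt d+\|\psi\|_p+\frac M\sigma\|\nabla\psi^\top g\|_p .$$
For $p=2$, both norms on the right are at most $\epsilon_1\sqrt d$. The claim follows from $M\epsilon_1\le\sigma^2$.

For general $p$, note that $|\nabla\psi^\top g|$ is $2M$-Lipschitz in $g$. The functions $|\psi|$ and $|\nabla\psi|$ are $2M$-Lipschitz in $a$, the latter because $\partial_u\nabla\psi=\nabla(\nabla\psi\,u)$. Applying Lemma 8(i) in $g$ and then in $a$ bounds both norms by $\epsilon_1\sqrt d+O(M\sqrt p)$. The claim follows because $M^2\sqrt{p/d}\le\sigma^2$.

Finally, regularity gives $|\nabla\psi|^2\le4M^2d$ and $|\nabla^2\psi|^2\le4M^2d$. If $2M^{3/4}\epsilon_0^{1/4}\le\sigma\le1$, then $\epsilon_0\le1$ and so $\epsilon_2\le5M$. By (2), $M\epsilon_1\le M\sqrt{5M\epsilon_0}\le\sigma^2$.

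**Step 3: Proof of (c).**

Put $B=G\,\nabla\psi\,J$ and $\hat J=J-B$. Then $\nabla\hat\phi\,\hat J=I$, and $\hat J$ is $7M^3$-regular by the product rule. Apply the regularity of $G$ to the columns of $\nabla\psi\,J$, and that of $J$ to the rows of $G\,\nabla\psi$. This gives
$$|B|\le M^2|\nabla\psi|,\qquad|\nabla B|\le2M^2|\nabla\psi|+M^2|\nabla^2\psi| .$$
By Lemma 8(ii),
$$\|\hat\phi-\delta\hat J\|_2=\|\psi+\delta B\|_2\lesssim M^2\epsilon_2\sqrt d\le\sigma\sqrt d .$$
Apply (3) with $\hat J$, for which the last term vanishes, and use $\|\psi\|_2\le\sigma\sqrt d$. ∎

## Appendix C. Proofs of Corollary 5 and Theorem 6

### C.1 Proof of Corollary 5

We may assume that $\mathrm{HF}_\ell<\infty$. Let $S$ map $(z_0,\xi_1,\ldots,\xi_\ell)$ to $(D(z_j))_{j=0}^\ell$, where $z_j=\phi(z_{j-1},\xi_j)$. Let $\bar P$ be the image of the standard Gaussian $\gamma$ under $S$. Since $D$ is injective, $\bar P$ is the Markov law with the same consecutive pair laws as the law $P$ of $X_{0:\ell}$. The chain rule gives $\mathrm{KL}(P\|\bar P)=\mathrm{HF}_\ell$.

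Let $\mu$ have density $(dP/d\bar P)\circ S$ with respect to $\gamma$. Then $S$ maps $\mu$ to $P$, and $\mathrm{KL}(\mu\|\gamma)=\mathrm{HF}_\ell$. The vector $(Z_k,\xi_{k+1},\ldots,\xi_{k+\ell})$ has law $\gamma$. By Lemma 8(iv), we can couple it with $(z_0,\xi_1^*,\ldots,\xi_\ell^*)\sim\mu$ at mean squared distance at most $2\mathrm{HF}_\ell$.

Put $z_j=\phi(z_{j-1},\xi_j^*)$ and $X_j=D(z_j)$. Then $\|Z_k-z_0\|_2\le\sqrt{2\mathrm{HF}_\ell}$, and
$$\|Z_{k+j}-z_j\|_2\le\lambda\|Z_{k+j-1}-z_{j-1}\|_2+M\sqrt{2\mathrm{HF}_\ell}+O(\sigma\sqrt d).$$
Iterate this inequality. Since $Z_{k+j}\sim\gamma_d$, we also have $\|Y_{k+j}-X_j\|_2\le\epsilon_D\sqrt d+L_D\|Z_{k+j}-z_j\|_2$, which finishes the proof. ∎

### C.2 Proof of Theorem 6

Let $\nu_k$ be the density of $Z_k$ with respect to $\gamma_d$, and put $R_k=\log\|\nu_k\|_2^2$, so that $R_0=0$. Let $\nu_{k,u}$ be the density of $\Pr(Z_k\in\cdot\,,\,u_k=u)$. These functions are nonnegative and sum to $\nu_k$. Hence
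$$\sum_u\|\nu_{k,u}\|_2\le|\mathcal A|^{1/2}\|\nu_k\|_2.\tag{10}$$

For a fixed action, `Transfer` defines a Markov kernel that preserves $\gamma_d$. Such a kernel does not increase the $L^2$ norm of a density. The output of `Transfer` therefore has a density $\nu$ with $\log\|\nu\|_2^2\le R_k+\log|\mathcal A|$. By Lemma 8(iii), Hölder's inequality and $\|\nu\|_2\ge\|\nu\|_1=1$,
$$\|\nu_{k+1}\|_2\le\|\nu\|_{2-\sigma^2}\le\|\nu\|_2^{\,2(1-\sigma^2)/(2-\sigma^2)}\le\|\nu\|_2^{\,1-\sigma^2/2}.$$
Thus $R_{k+1}\le(1-\sigma^2/2)(R_k+\log|\mathcal A|)$. By induction, $R_k\le2\sigma^{-2}\log|\mathcal A|=p/3$. Jensen's inequality and data processing give $\mathrm{KL}(Y_k\|Y_0)\le R_k$.

For a fixed action and a Gaussian $Z_k$, the step error has $L^p$ norm at most $C\sigma\sqrt d$, with $C$ absolute. This follows from Theorem 3(b), since the added noise moves the output by $O(\sigma\sqrt d)$ in $L^p$. For the adaptive player, the Cauchy–Schwarz inequality and (10) give
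$$\mathbb E\big|Z_{k+1}-\phi_{u_k}(Z_k,\xi_{k+1})\big|^{p/2}\le\big(|\mathcal A|e^{R_k}\big)^{1/2}(C\sigma\sqrt d)^{p/2}\le e^{p/4}(C\sigma\sqrt d)^{p/2}.$$
Since $p/2\ge2$, the claimed $L^2$ bound follows. ∎

## Appendix D. Supporting Lemmas

**Lemma 8.** Let $a,\zeta\sim\gamma_n$ be independent, and let $p\ge2$.

**(i)** (Gaussian concentration; Boucheron et al., 2013.) Every real Lipschitz function $H$ satisfies $\|H\|_p\le\|H\|_2+O(\mathrm{Lip}(H)\sqrt p)$. In particular, $\|a\|_p\lesssim\sqrt{n+p}$.

**(ii)** (Nualart, 2006, Proposition 1.3.1.) If a $C^1$ vector field $V$ and its Jacobian are square integrable, then $\mathbb E\,\delta V=0$ and $\|\delta V\|_2^2\le\|V\|_2^2+\|\nabla V\|_2^2$. Summing over columns gives the same bound for matrix fields.

**(iii)** (Nelson, 1973.) For $\rho\in[0,1]$, the function $a\mapsto\mathbb E_\zeta\,\nu(\rho a+\sqrt{1-\rho^2}\,\zeta)$ has $L^2$ norm at most $\|\nu\|_{1+\rho^2}$.

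**(iv)** (Talagrand, 1996.) Every probability measure $\mu$ on $\mathbb R^n$ satisfies $W_2(\mu,\gamma_n)^2\le2\,\mathrm{KL}(\mu\|\gamma_n)$.

**(v)** (Rio, 2009, Theorem 2.1.) Real martingale differences $m_j$ satisfy $\|\sum_jm_j\|_p^2\le(p-1)\sum_j\|m_j\|_p^2$. The same holds for vectors, by taking the inner product with an independent standard Gaussian vector.

## Appendix E. Proofs of Supporting Propositions

### E.1 Proof of Proposition 2

Starting from $(z,\xi)\sim\gamma_{2d}$, run four flows, each for unit time.

1. Denoise the first block with $v^{\rm init}$.
2. Denoise the second block with $v^{\rm ar}$, given the first.
3. Noise the first block with $v^{\rm rev}$, given the second.
4. Noise the second block with $v^{\rm init}$.

Each velocity is Lipschitz, so its flow transports the corresponding noised laws. After the second flow, the pair has the law of $(X_0,X_1)$. After the third, the first block is Gaussian and independent of the second. After the fourth, the law is $\gamma_{2d}$ and the second block equals $\phi(z,\xi)$. Exchanging the two blocks defines $\Phi$. The map $\hat\phi$ is the second block after flows 1, 2 and 4 with the learned velocities.

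Both constructions are flows $x_t$ on $\mathbb R^{2d}$ of duration $T\le4$, driven by a field $v_t$ with $L$-regular Jacobian. Let $B_{t,t'}$ be the Jacobian of the flow from time $t$ to time $t'$, and put $B=B_{0,T}$. The matrix $B_{t,t'}$ and its inverse have operator norm at most $e^{L(t'-t)}$. Duhamel's formula gives
$$\partial_iB=\int_0^TB_{t,T}\,\partial_i[\nabla v_t(x_t)]\,B_{0,t}\,dt,$$
where $\partial_i$ differentiates in the initial point. For a unit vector $u$, both $|\nabla(Bu)|$ and $|\nabla(B^\top u)|$ are therefore at most
$$\int_0^Te^{L(T-t)}\cdot Le^{Lt}\cdot e^{Lt}\,dt\le e^{2LT}.$$
Since $\partial_iB^{-1}=-B^{-1}(\partial_iB)B^{-1}$, both $B$ and $B^{-1}$ are $e^{4LT}$-regular. This proves Assumptions 1 and 2. For $G$, take the last $d$ columns of $B^{-1}$ for the learned flow. The Lipschitz bound on $D$ follows from the bound on $B_{0,1}$.

Now compare the true and learned versions of flows 1, 2 and 4. Grönwall's inequality gives
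$$|\hat x_3-x_3|\le e^{3L}\int_0^3|\hat v_t(x_t)-v_t(x_t)|\,dt .$$
Along the true flow, the arguments of each velocity have its training law. The Minkowski and Cauchy–Schwarz inequalities then give $\epsilon_0\le3e^{3L}\epsilon_{\rm est}$. The same argument for flow 1 alone bounds $\epsilon_D$. ∎

### E.2 Proof of Proposition 7

All maps below are linear, so $\epsilon_2=2\epsilon_0$. In each case $\phi$ extends to an orthogonal $\Phi$, and $\nabla\hat\phi$ has a constant right inverse of norm at most one.

**(a)** Take the static video $\phi(z,\xi)=z$ and the model $\hat\phi(z,\xi)=z+\Pi z$, where $\Pi$ is an orthogonal projection of rank $\epsilon^2d$. Then $\epsilon_0=\epsilon$. The ordinary rollout is $Y_k=Y_0+(2^k-1)\Pi Y_0$, which gives the stated distance.

Suppose that the rollout restarts with period $R$. Since $X_1=X_0$, we have $2d\,\mathrm{PE}^2\ge\mathbb E|Y_{k+1}-Y_k|^2$ for all $k$. A restart contributes at least $2d$ to this expectation, and a step from age $j$ contributes $4^j\epsilon^2d$. Averaging over the phase, for $k\ge R$, gives
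$$\mathrm{PE}^2\ge\frac1R+\frac{\epsilon^2(4^{R-1}-1)}{6R}.$$
If $R-1\le2\log_2(1/\epsilon)$, the first term is $\gtrsim1/\log(1/\epsilon)$. Otherwise $\epsilon^2(4^{R-1}-1)\ge2^{R-1}-1\ge R$, and the second term is at least $1/6$.

**(b)** Take $\hat\phi(z,\xi)=\xi$ and the two true steps $\phi_\pm(z,\xi)=\pm z\sin\epsilon+\xi\cos\epsilon$. Both have $\epsilon_0=2\sin(\epsilon/2)\le\epsilon$, and the sampler has the same output law in both instances.

The 1-Lipschitz statistic $(X_0+X_1)/\sqrt2$ has law $\mathcal N(0,(1\pm\sin\epsilon)I)$. The two pair laws are therefore at $W_2$ distance at least
$$\sqrt d\,\big(\sqrt{1+\sin\epsilon}-\sqrt{1-\sin\epsilon}\big)=2\sqrt d\,\sin(\epsilon/2).$$
By the triangle inequality, $\mathrm{PE}\ge\sin(\epsilon/2)\ge\epsilon/3$ in one of the two instances. ∎
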